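# Simultaneous Approximation of Nonconvex Quadratic Functions by Semidefinite Programming Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study quadratic programs with any number of diagonal constraints, such as a box, and $p$ further quadratic functions. Rounding the SDP relaxation is known to meet Nesterov's $2/\pi$ bound for each function in expectation. We ask when the bounds can be met at a single point. Suppose the diagonal constraints are convex and define a bounded set with the origin strictly feasible, and some point of this set attains given targets for $p$ positive semidefinite forms. For fixed $\epsilon>0$, our randomized algorithm finds a point attaining a fraction $2/\pi-\epsilon$ of every target, in time $2^{O(p\log^2p)}$ times a polynomial. Improving the constant is NP-hard already for one form. Under the exponential time hypothesis, every constant ratio needs time exponential in $p$. The result extends to indefinite homogeneous constraints. With linear terms it fails, since no ratio above $1/2$ is achievable unless NP = RP. In that case we obtain an error of $1-2/\pi+\epsilon$ times the SDP range of each function, with optimal constant. We also find the exact approximation threshold for maximizing a positive semidefinite form over a box and a fixed number of centered ellipsoids of bounded relative width.

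**Key words.** Nonconvex quadratic optimization, semidefinite programming relaxation, simultaneous approximation, hardness of approximation.

## 1 Introduction

This paper concerns the problem

$$v_{\rm QP}:=\min\ f^0(x)\quad\text{s.t.}\quad f^k(x)\le0,\ \ k=1,\dots,m,\tag{1}$$

where $x\in\Re^n$ and $f^k(x)=x^TA^kx+(b^k)^Tx+c^k$ with $A^k$ symmetric. Let $\mathcal K$ index the constraints with $A^k$ diagonal and $b^k=0$. Let $p\ge2$ bound the number of remaining functions $f^\ell$, the objective included. The diagonal constraints define

$$\mathcal F:=\Big\{s\in\Re^n_+:\sum_iA^k_{ii}s_i+c^k\le0,\ k\in\mathcal K\Big\},\qquad S:=\{x:[x_i^2]_{i=1}^n\in\mathcal F\}.$$

We assume throughout that $S$ is nonempty and bounded. The main examples are $[-1,1]^n$ and $\{-1,1\}^n$. Put

$$B^k:=\begin{bmatrix}A^k&b^k/2\\(b^k)^T/2&c^k\end{bmatrix},\qquad
\mathcal Y:=\left\{Y=\begin{bmatrix}X&\mu\\\mu^T&1\end{bmatrix}\succeq0:\ \operatorname{diag}X\in\mathcal F\right\}.$$

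The semidefinite programming (SDP) relaxation of (1) minimizes $\langle B^0,Y\rangle$ over $Y\in\mathcal Y$ subject to $\langle B^k,Y\rangle\le0$, $k=1,\dots,m$. Let $v_{\rm SDP}$ be its value. Let $\rho^\ell$ be the maximum of $\langle B^\ell,Y\rangle$ over $\mathcal Y$, and let $\Delta^\ell$ be this maximum minus the minimum.

Building on Goemans and Williamson [11], Nesterov [19, 20] and Ye [24] obtained the approximation constant $2/\pi$ when all constraints are diagonal. Tseng [23, Theorem 2] allowed arbitrary further constraints. His result gives a random $\tilde x\in S$ with

$$\mathrm E f^0(\tilde x)\le\tfrac2\pi v_{\rm SDP}+\big(1-\tfrac2\pi\big)\rho^0,\qquad \mathrm Ef^\ell(\tilde x)\le\big(1-\tfrac2\pi\big)\rho^\ell\quad(\ell\notin\mathcal K,\ \ell\ne0).\tag{2}$$

He then sought one sample that satisfies all these bounds [23, Section 4]. In the range of tolerances for which it is derived, his probability estimate is positive only when there are no further constraints.

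The relaxation itself is an obstacle. Take the forms $(u_\ell^Tx)^2$ for unit vectors $u_\ell$ along $p$ equally spaced lines in the plane. The matrix $X=I$ gives each form the value 1, but at every point of $[-1,1]^2$ some form is $O(1/p^2)$. Luo, Sidiropoulos, Tseng, and Zhang [17] showed that $1/p^2$ is the right order for the relaxation of such problems on a ball.

Better ratios are known for graph Laplacians on $\{-1,1\}^n$. For a fixed number of graphs, Bhangale et al. [5], improving on [6], obtained the simultaneous ratio $0.8780$. Under the unique games conjecture, the Goemans–Williamson ratio for one graph cannot be retained [4]. Maximum Cut with linear side constraints is treated in [1, 21]. Algebraic methods such as [7] need the total number of constraints to be fixed, which excludes a box. For general positive semidefinite forms on a box, we know of no earlier ratio that is independent of $p$.

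We show that in the homogeneous convex case the constant $2/\pi$ is retained. All our algorithms are randomized, and $\epsilon>0$ is fixed. The first two results assume that the diagonal constraints are convex and hold strictly at the origin.

- **Homogeneous case** (Theorems 1 and 2). If some point of $S$ attains given targets for $p$ positive semidefinite forms, we find a point attaining $2/\pi-\epsilon$ times every target. Up to $p$ homogeneous linear equations can be imposed exactly. The time is $2^{O(p\log^2p)}\,\mathrm{poly}$, which is polynomial for $p=O(\log n/(\log\log n)^2)$. It follows that, if (1) is feasible and has no linear terms, the bounds (2) hold at one computable point, with $2/\pi-\epsilon$ for $2/\pi$ and any given $v\ge v_{\rm QP}$ for $v_{\rm SDP}$.
- **Ellipsoid constraints** (Theorem 3). Suppose we maximize a positive semidefinite form and the further constraints are ellipsoids. We find an exactly feasible point with an explicit ratio $\alpha(W,\gamma)$. Here $W$ and $\gamma<1$ are fixed bounds on the size of $S$ relative to the ellipsoids and on their offsets. The ratio is of order at least $1/\ln(2W/(1-\gamma))$, whereas [23, Theorem 4] gives order $(1-\gamma)^2/W$ in these parameters.
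- **General case** (Theorem 4). For any feasible (1), with linear terms and nonconvex $S$ allowed, we find $x\in S$ whose error in each $f^\ell$ is at most $(1-2/\pi+\epsilon)\Delta^\ell$.

The last two algorithms take time $p^{O(p)}\,\mathrm{poly}$. Section 6 shows that the constants $2/\pi$, $\alpha(W,0)$, and $1-2/\pi$ are optimal unless NP = RP. For $2/\pi$ and $1-2/\pi$ this is due to Briët, Regev, and Saket [8]. We also show there that neither homogeneity nor convexity can be dropped from the first result, and that exponential dependence on $p$ is necessary under the exponential time hypothesis.

The proofs use several known ideas. Making an SDP solution weakly correlated before rounding it comes from [3, 21], where it is done with SDP hierarchies. Splitting a rounded Gaussian into its linear part and an orthogonal remainder goes back to Rietz [22]; see also [2]. Truncated linear rounding appears in [9, 10]. Treating some objectives by a final perturbation follows [5, 6]. The main new ingredients are Lemma 3, which rounds a Gaussian vector of arbitrary mean as well as a centered one, and Lemma 4, which lets us control errors relative to targets that may be far below the maxima of the forms.

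We write $\langle A,B\rangle=\operatorname{tr}AB$, $\|x\|_H=(x^THx)^{1/2}$, and $\bar\theta=\sqrt{2/\pi}$. We set $\mathcal X:=\{X\succeq0:\operatorname{diag}X\in\mathcal F\}$ and, for diagonal $D$, $h(D):=\max_{s\in\mathcal F}\sum_iD_{ii}s_i$. The letters $g,g'$ denote standard Gaussian scalars or vectors. As is usual for SDP rounding, running times treat real arithmetic, random draws, eigendecompositions, and the solution of convex programs of polynomial size as exact. The factor "poly" is a polynomial in $n$ and $m$ of absolute degree. Constants in $O(\cdot)$ may depend on the fixed parameters.

## 2 Generating and Rounding a Gaussian Solution

For $Y\in\mathcal Y$, let $\Sigma:=X-\mu\mu^T\succeq0$. We first show that $\Sigma$ can be made small in operator norm whenever the relaxation has a rank-one solution, even an unknown one.

**Lemma 1** *Let $\mathcal C\subset\mathcal Y$ be defined by linear constraints, and suppose it contains the matrix with $\mu=x^*$ and $X=x^*(x^*)^T$. Let $H\succeq0$, $T\ge\|x^*\|_H^2$, and $\eta>0$ be given. By solving at most $4T/\eta+1$ SDPs we find, with probability at least $11^{-4T/\eta}$, a $Y\in\mathcal C$ with*

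$$H^{1/2}\Sigma H^{1/2}\preceq\eta I.\tag{3}$$

**Proof.** We maintain a vector $a$, initially 0. The matrix

$$M_a(Y):=H^{1/2}\Sigma H^{1/2}+(H^{1/2}\mu-a)(H^{1/2}\mu-a)^T$$

is affine in $Y$. Minimize its largest eigenvalue over $\mathcal C$. If the minimum is at most $\eta$, then (3) holds and we stop.

Otherwise the minimax theorem gives $U\succeq0$ of trace 1 with $\langle U,M_a(Y)\rangle>\eta$ on $\mathcal C$. In particular $e^TUe>\eta$, where $e:=H^{1/2}x^*-a$. Take a spectral decomposition $U=\sum_j\lambda_ju_ju_j^T$ and put $u:=\sum_j\pm\sqrt{\lambda_j}\,u_j$ with independent random signs. Then $\|u\|=1$, $\mathrm E(u^Te)^2=e^TUe$, and $\mathrm E(u^Te)^4\le3(e^TUe)^2$. By the Paley–Zygmund inequality and symmetry, $u^Te\ge\sqrt\eta/2$ with probability at least $3/32>1/11$.

Replace $a$ by $a+(\sqrt\eta/2)u$. On the event just described, $\|e\|^2$ falls by at least $\eta/4$. Initially $\|e\|^2\le T$, and we stop at the latest when $\|e\|^2\le\eta$. Hence at most $4T/\eta$ successful updates are needed. ∎

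Given $Y$, put $\xi:=\mu+\Sigma^{1/2}g$, so that $\mathrm Ef^\ell(\xi)=\langle B^\ell,Y\rangle$. Under (3), the map $g\mapsto\xi$ is $\sqrt\eta$-Lipschitz for $\|\cdot\|_H$. If $D$ is diagonal, $0\preceq D\preceq H$, and the scalar functions $\phi_i$ are $L$-Lipschitz, then $g\mapsto[\phi_i(\xi_i)]_{i=1}^n$ is $L\sqrt\eta$-Lipschitz for $\|\cdot\|_D$.

An $L$-Lipschitz real function $\psi$ of $g$ satisfies [15]

$$\operatorname{Var}\psi\le L^2,\qquad\operatorname{Prob}\big[|\psi-\mathrm E\psi|>Lu\big]\le2e^{-u^2/2}.\tag{4}$$

We always take $\eta:=\kappa/\ln p\le1$ with a small constant $\kappa$. Suppose we are given at most $2p$ vector-valued $L\sqrt\eta$-Lipschitz functions $\Psi_j$ of $g$. If $\kappa$ is small enough in terms of $L$ and $\epsilon$, then (4) and a union bound give

$$\Big|\,\|\Psi_j\|-(\mathrm E\|\Psi_j\|^2)^{1/2}\Big|\le\epsilon\ \text{ for all }j,\quad\text{with probability at least }0.9.\tag{5}$$

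The vector $\xi$ is not centered, and its mean may carry most of the value of some forms. We therefore need a rounding that scales the mean and the fluctuation by the same factor in every coordinate. It rests on the following comparison.

**Lemma 2** *If $\psi:[0,\infty)\to\Re$ is concave and Lipschitz, then $\mathrm E\psi\big((a+bg)^2\big)\ge\mathrm E\psi\big((a^2+b^2)g^2\big)$ for all $a,b\in\Re$.*

**Proof.** By continuity we may assume $ab\ne0$. The density of $(a+bg)^2$ divided by that of $(a^2+b^2)g^2$ is, at $y>0$, a constant multiple of $e^{-\lambda y}\cosh(a\sqrt y/b^2)$ with $\lambda>0$. This ratio tends to 0 as $y\to\infty$. It is log-concave because $\tanh(z)/z$ decreases for $z>0$. So the set where the ratio is at least 1 is a bounded nondegenerate interval.

Subtract from $\psi$ the affine function that agrees with it at the ends of this interval. The difference of the two expectations does not change, since both variables have mean $a^2+b^2$. The new function is nonnegative on the interval and nonpositive elsewhere, and the same is true of the difference of the densities. ∎

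Let $\operatorname{cl}(z)$ be the point of $[-1,1]$ nearest to $z$, and let

$$\omega(z):=\max_{|x|\le1}\big(xz-\tfrac12x^2\big)=z\operatorname{cl}(z)-\tfrac12\operatorname{cl}(z)^2.$$

Then $\omega'=\operatorname{cl}$, $|z|-\frac12\le\omega(z)\le|z|$, and $y\mapsto\omega(\sqrt y)$ is concave and Lipschitz. As $\tau$ runs through $(0,\infty)$, the quantity $\mathrm E[g\operatorname{cl}(\tau g)]$ increases from 0 to $\bar\theta$. For $\theta\in(0,\bar\theta)$ we can thus define $\tau$, $\beta=\beta(\theta)$, and $\Lambda\ge1$ by

$$\mathrm E[g\operatorname{cl}(\tau g)]=\theta,\qquad\mathrm E\operatorname{cl}(\tau g)^2=\theta^2+\beta,\qquad\Lambda:=\frac1{1-\theta^2-\beta}.$$

The concave function $z\mapsto\theta z-\mathrm E\omega(zg)$ is stationary at $\tau$. Hence

$$\max_{z\ge0}\{\theta z-\mathrm E\omega(zg)\}=\theta\tau-\mathrm E\omega(\tau g)=\tfrac12(\theta^2+\beta).\tag{6}$$

**Lemma 3** *Let $0<\theta<\bar\theta$, and let $\xi$ be a Gaussian vector of arbitrary mean with $\mathrm E\xi\xi^T=X$. We can compute nondecreasing $\Lambda$-Lipschitz functions $\phi_i$ with $|\phi_i|\le\sqrt{X_{ii}}$ such that $\tilde x:=[\phi_i(\xi_i)]_{i=1}^n$ and $r:=\tilde x-\theta\xi$ satisfy*

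$$\mathrm Er=0,\qquad\mathrm E\,r\xi^T=0,\qquad\mathrm Er_i^2\le\beta X_{ii}\ \text{ for all }i.$$

**Proof.** If $X_{ii}=0$, take $\phi_i=0$. Otherwise, after scaling, $\xi_i=\nu+\sigma g$ with $\nu^2+\sigma^2=1$ and $\sigma\ge0$. Consider the concave function

$$\Phi(a,b):=\theta(a\nu+b\sigma)-\mathrm E\omega(a+bg).$$

With $z=\sqrt{a^2+b^2}$, Lemma 2 gives

$$\Phi(a,b)\le\theta z-\mathrm E\omega(zg)\le(\theta-\bar\theta)z+\tfrac12.$$

So $\Phi$ has a maximizer $(a,b)$. Put $\phi:=\operatorname{cl}(a+bg)$. Stationarity says that $\mathrm E\phi=\theta\nu$ and $\mathrm Eg\phi=\theta\sigma$. It follows that $\Phi(a,b)=\frac12\mathrm E\phi^2$, and (6) gives $\mathrm E\phi^2\le\theta^2+\beta$.

Thus $r_i=\phi-\theta\xi_i$ is orthogonal to 1 and $g$, and $\mathrm Er_i^2=\mathrm E\phi^2-\theta^2\le\beta$. Integration by parts gives $\theta\sigma=b\operatorname{Prob}[|a+bg|<1]$, and this probability is at least $1-\mathrm E\phi^2\ge1/\Lambda$. Hence $0\le b\le\Lambda\sigma$, so $\phi$ is a nondecreasing $\Lambda$-Lipschitz function of $\xi_i$. Finally, each $\xi_j$ is an affine function of $\xi_i$ plus a variable independent of $\xi_i$, so $\mathrm Er_i\xi_j=0$. ∎

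The slopes of $r_i$, as a function of $\xi_i$, lie in $[-\theta,\Lambda]$. So $r_i$ is also $\Lambda$-Lipschitz.

## 3 Simultaneous Bounds: Homogeneous Case

This section and the next use the following assumption.

**Assumption 1** *$A^k\succeq0$ and $c^k<0$ for all $k\in\mathcal K$.*

Then $S$ is a symmetric convex body, and $0\le s'\le s\in\mathcal F$ implies $s'\in\mathcal F$. Moreover, by SDP duality, for each symmetric $A$ we can compute a diagonal $D$ with

$$D\succeq0,\qquad D\succeq A,\qquad h(D)=\max_{X\in\mathcal X}\langle A,X\rangle.\tag{7}$$

Let at most $p$ matrices $Q^\ell=(F^\ell)^TF^\ell$ be given, together with a subspace $V$ of codimension at most $p$. To apply (5) we need a diagonal majorant of the forms. The one in (7) is too large when a target is small compared with the maximum of its form. The next lemma produces the covariance $Z$ of a small perturbation that raises such forms. Measured against their raised values, the forms have a small common majorant on a subspace of small codimension.

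**Lemma 4** *Under Assumption 1, for $0<\eta\le1$ we can compute $Z\in\eta\mathcal X$ with range in $V$, a diagonal $D^0\succeq0$ with $h(D^0)\le p/\eta$, and a subspace $N$ of codimension at most $p/\eta$ in $V$, such that the weights $w^\ell:=1/(1+\langle Q^\ell,Z\rangle)$ satisfy*

$$w^\ell F^\ell Z(F^\ell)^T\preceq\eta I\ \text{ for all }\ell,\qquad\sum_\ell w^\ell\|F^\ell x\|^2\le\|x\|_{D^0}^2\ \text{ for all }x\in N.\tag{8}$$

**Proof.** Over the cone of matrices $Z\succeq0$ with range in $V$, solve

$$\begin{array}{ll}\max&\sum_\ell\ln(1+\langle Q^\ell,Z\rangle)\\ \text{s.t.}&\langle A^k,Z\rangle+\eta c^k\le0,\quad k\in\mathcal K,\\&F^\ell Z(F^\ell)^T\preceq\eta(1+\langle Q^\ell,Z\rangle)I\quad\text{for all }\ell.\end{array}$$

The feasible set is compact, and $Z=0$ satisfies the displayed constraints strictly. So there is a maximizer $Z$ with multipliers, which we write as $y^k\ge0$ and $w^\ell U^\ell\succeq0$. Put $D^0:=\sum_ky^kA^k$. The optimality conditions say that

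$$M:=D^0+\sum_\ell w^\ell\Big((F^\ell)^TU^\ell F^\ell-\eta(\operatorname{tr}U^\ell)Q^\ell-Q^\ell\Big)$$

is positive semidefinite on $V$ and that $\langle M,Z\rangle=0$. By complementary slackness, the latter equation reads

$$-\eta\sum_ky^kc^k+\eta\sum_\ell w^\ell\operatorname{tr}U^\ell=\sum_\ell w^\ell\langle Q^\ell,Z\rangle.$$

The right side is at most $p$, so $h(D^0)\le-\sum_ky^kc^k\le p/\eta$.

At most $1/\eta$ eigenvalues of $U^\ell$ exceed $\eta\operatorname{tr}U^\ell$. Let $N$ consist of the $x\in V$ for which, for every $\ell$, $F^\ell x$ is orthogonal to the corresponding eigenvectors. For $x\in N$ we have $\|F^\ell x\|_{U^\ell}^2\le\eta(\operatorname{tr}U^\ell)\|F^\ell x\|^2$. Then $x^TMx\ge0$ gives the second part of (8). ∎

We also need to project onto $N$ while nearly staying in $S$. For this we use a variant of Lewis's change of density [16].

**Lemma 5** *Under Assumption 1, let $D^0\succeq0$ be diagonal and let $N$ have codimension $d$ in $\Re^n$. We can compute a diagonal $D\succ0$ and $J\in\Re^{n\times d}$ with*

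$$D\succeq D^0,\quad h(D)\le h(D^0)+d+1,\quad J^TDJ=I,\quad N=\ker J^TD,\quad JJ^T\in\mathcal X.$$

**Proof.** Put $D^1:=D^0+I/h(I)$. If $d=0$, take $D=D^1$. Otherwise write $N=\ker C$ with $C\in\Re^{d\times n}$, and minimize

$$\ln\det(CD^{-1}C^T)+h(D)$$

over diagonal $D\succeq D^1$. By the Cauchy–Binet formula the determinant is a sum of log-convex functions of $D$, so the problem is convex. The minimum is attained because $h(D)$ grows linearly in $\|D\|$, while the first term is at least a constant minus $d\ln\|D\|$.

At a minimizer put $J:=D^{-1}C^T(CD^{-1}C^T)^{-1/2}$. Then $J^TDJ=I$ and $\ker J^TD=N$. The derivative of the first term in $D_{ii}$ is $-(JJ^T)_{ii}$. Optimality therefore gives $s\in\mathcal F$ with $\sum_iD_{ii}s_i=h(D)$ and $(JJ^T)_{ii}\le s_i$, with equality whenever $D_{ii}>D^1_{ii}$. Thus $JJ^T\in\mathcal X$ and $D_{ii}s_i\le D^1_{ii}s_i+D_{ii}(JJ^T)_{ii}$. Summing over $i$ gives $h(D)\le h(D^1)+d$. ∎

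We can now prove the main result.

**Theorem 1** *Let Assumption 1 hold and fix $\epsilon>0$. Let $Q^1,\dots,Q^p\succeq0$, targets $t^1,\dots,t^p\ge0$, and a subspace $V$ of codimension at most $p$ be given. Suppose some $x^*\in S\cap V$ satisfies $(x^*)^TQ^\ell x^*\ge t^\ell$ for all $\ell$. Then in time $2^{O(p\log^2p)}\,\mathrm{poly}$ we find, with probability at least $1/2$, an $x\in S\cap V$ with*

$$x^TQ^\ell x\ge\Big(\frac2\pi-\epsilon\Big)t^\ell,\qquad\ell=1,\dots,p.$$

**Proof.** Discard zero targets and scale so that $t^\ell=1$. We may assume that $\epsilon$ is small, and it suffices to achieve $\|F^\ell x\|\ge\bar\theta-O(\epsilon)$. Since an output can be checked, it also suffices to give a polynomial-time trial that succeeds with probability $2^{-O(p\log^2p)}/n$. In Steps 1–3 we assume that

$$1\le\|F^\ell x^*\|^2\le2\quad\text{for all }\ell.\tag{9}$$

Step 4 removes this assumption.

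*Step 1: the random vector.* Let $\theta:=\bar\theta-\epsilon$ and $\eta:=\kappa/\ln p$. Apply Lemma 4 and then Lemma 5. Since $d\le p+p/\eta$, we have $h(D)\le4p/\eta$. The maps $P:=JJ^TD$ and $\Pi:=I-P$ are orthogonal projections for $\|\cdot\|_D$, and $\Pi$ has range $N$.

Apply Lemma 1 with $H:=D+\sum_\ell Q^\ell$, $T:=6p/\eta$, and

$$\mathcal C:=\{Y\in\mathcal Y:\ \operatorname{range}X\subset V,\ \langle Q^\ell,X\rangle\ge1\text{ for all }\ell\}.$$

It succeeds with probability at least $11^{-24p/\eta^2}=2^{-O(p\log^2p)}$. Assume that it does.

Let $\xi:=\mu+\Sigma^{1/2}g$ and $\zeta:=Z^{1/2}g'$, with $g,g'$ independent. Both vectors lie in $V$. Lemma 3 gives $\tilde x=\theta\xi+r\in S$. Define

$$\hat x:=\theta\xi+\Pi r+\zeta=\tilde x+y,\qquad y:=\zeta-Pr.$$

The first expression shows that $\hat x\in V$.

*Step 2: the forms are large at $\hat x$.* The mixed second moments of $\xi$, $r$, and $\zeta$ vanish. Hence

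$$\mathrm E\,w^\ell\|F^\ell\hat x\|^2\ge w^\ell\big(\theta^2\langle Q^\ell,X\rangle+\langle Q^\ell,Z\rangle\big)\ge\theta^2.$$

We have $w^\ell\le1$, and (8) gives

$$\sqrt{w^\ell}\,\|F^\ell\Pi z\|\le\|\Pi z\|_D\le\|z\|_D\quad\text{for all }z\in\Re^n.\tag{10}$$

Apply (3), (10), and the first part of (8) to the three terms of $\hat x$. They show that $(g,g')\mapsto\sqrt{w^\ell}F^\ell\hat x$ is $3\Lambda\sqrt\eta$-Lipschitz. By (5), with probability at least $0.9$,

$$\sqrt{w^\ell}\,\|F^\ell\hat x\|\ge\theta-\epsilon\quad\text{for all }\ell.\tag{11}$$

*Step 3: returning to $S$.* Put $s:=\frac12\operatorname{diag}(Z/\eta+JJ^T)\in\mathcal F$. Since $\|J^TDz\|\le\|z\|_D$, we have

$$|(Pz)_i|\le\sqrt{(JJ^T)_{ii}}\ \|z\|_D\quad\text{for all }z\in\Re^n.\tag{12}$$

So $y_i$ has mean zero and is Lipschitz in $(g,g')$, with squared constant at most $Z_{ii}+\Lambda^2\eta(JJ^T)_{ii}\le2\Lambda^2\eta s_i$.

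Let $y'_i$ be the point of $[-\epsilon\sqrt{s_i},\epsilon\sqrt{s_i}]$ nearest to $y_i$, and put $e:=y-y'$. By (4), for $u\ge0$,

$$\operatorname{Prob}\big[|e_i|>u\sqrt{s_i}\big]\le2\exp\Big(-\frac{\epsilon^2+u^2}{4\Lambda^2\eta}\Big).$$

Integrating, and using $\sum_iD_{ii}s_i\le4p/\eta$, we get

$$\mathrm E\|e\|_D^2\le32\Lambda^2p\,\exp\Big(-\frac{\epsilon^2\ln p}{4\Lambda^2\kappa}\Big).$$

For $\kappa$ small in terms of $\epsilon$, this is at most $\epsilon^2/10$ for all $p\ge2$. So with probability at least $0.8$ we have both (11) and $\|e\|_D\le\epsilon$. In that case put

$$x:=\frac{\hat x-\Pi e}{1+2\epsilon}=\frac{\tilde x+y'+Pe}{1+2\epsilon}.$$

The first expression shows that $x\in V$. The second shows that $x\in S$, because $y'\in\epsilon S$ and, by (12), $Pe\in\epsilon S$. By (10), (11), and $w^\ell\le1$,

$$\|F^\ell x\|\ge\frac{\theta-2\epsilon}{1+2\epsilon}\quad\text{for all }\ell.\tag{13}$$

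*Step 4: removing (9).* Let $\bar s_i:=\max_{s\in\mathcal F}s_i$. The ellipsoid $\mathcal E:=\{x:\sum_ix_i^2/\bar s_i\le1\}$ satisfies $\mathcal E\subset S\subset\sqrt n\,\mathcal E$. An eigenvector computation gives a maximizer $z^\ell$ of $\|F^\ell x\|$ over $\mathcal E\cap V$. Put $R^\ell:=\|F^\ell z^\ell\|$ and $G:=10p^2\sqrt n/\epsilon$. For some $j\in\{0,\dots,p\}$, no $R^\ell$ lies in $(G^j,G^{j+1}]$. Call $\ell$ *small* if $R^\ell\le G^j$ and *large* otherwise.

For small $\ell$ we have $1\le\|F^\ell x^*\|^2\le nG^{2p}$. Guess the integers $i_\ell:=\lfloor\log_2\|F^\ell x^*\|^2\rfloor\ge0$ at random. The number of possibilities is $(O(p\ln(np)))^p\le p^{O(p)}n$, since $(\ln(np))^p\le p!\,np$. For the correct guess, the matrices $2^{-i_\ell}Q^\ell$ satisfy (9). Steps 1–3, applied to these matrices alone, give $x\in S\cap V$ satisfying (13) for every small $\ell$. If no index is small, take $x=0$.

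Let $\delta:=\epsilon/(\sqrt nG^j)\le\epsilon$. With $u^\ell$ independent and uniform on $[-1,1]$, put

$$z:=\frac\delta p\sum_{\ell\text{ large}}u^\ell z^\ell\ \in\ \delta(S\cap V).$$

For small $\ell$, $\|F^\ell z\|\le\delta\sqrt nR^\ell\le\epsilon$. For large $\ell$, condition on everything except $u^\ell$. Then $F^\ell(x+z)$ is uniform on a segment of length $2\delta R^\ell/p>20p$, so it lies in the unit ball with probability at most $1/(10p)$. Hence, with probability at least $0.9$, the point $(x+z)/(1+\epsilon)\in S\cap V$ meets all the required bounds. ∎

Theorem 1 is of interest even for a single form. It gives the ratio $2/\pi-\epsilon$ on a section of the box by a subspace of bounded codimension. Nesterov's bound for such sections [20], which allows any codimension and indefinite forms, has order $1/\ln n$.

Indefinite forms reduce to Theorem 1. This gives the bounds (2) at one point.

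**Theorem 2** *Let Assumption 1 hold, let (1) be feasible, and let $b^\ell=0$ for all $\ell$. Fix $\alpha\in(0,2/\pi)$. Given $v\ge v_{\rm QP}$, in time $2^{O(p\log^2p)}\,\mathrm{poly}$ we find, with probability at least $1/2$, an $x\in S$ with*

$$f^0(x)\le\alpha v+(1-\alpha)\rho^0,\qquad f^\ell(x)\le(1-\alpha)\rho^\ell\quad(\ell\notin\mathcal K,\ \ell\ne0).$$

**Proof.** Replace $f^0$ by $f^0-v$ and treat it as a constraint. Let $x^*$ satisfy all the constraints. We need $\rho^\ell-f^\ell(x)\ge\alpha\rho^\ell$ for each $\ell\notin\mathcal K$. This holds throughout $S$ if $\rho^\ell\le0$, so assume $\rho^\ell>0$. Take $D^\ell$ from (7) for $A^\ell$. Then

$$\rho^\ell-f^\ell(x)=x^TQ^\ell x+q^\ell(x),\qquad Q^\ell:=D^\ell-A^\ell\succeq0,\quad q^\ell(x):=h(D^\ell)-x^TD^\ell x,$$

and $q^\ell\ge0$ on $S$.

Let $1/\epsilon$ be a large integer. Let $a^\ell$ be the largest element of $\{0,\epsilon,\dots,1-\epsilon\}$ with $a^\ell\rho^\ell<q^\ell(x^*)$, or 0 if there is none. We try all of the at most $\epsilon^{-p}$ possibilities. When $a^\ell>0$, add the diagonal constraint $q^\ell(x)\ge a^\ell\rho^\ell$. This preserves Assumption 1 and the feasibility of $x^*$.

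Since $f^\ell(x^*)\le0$, we have $(x^*)^TQ^\ell x^*\ge(1-a^\ell-\epsilon)\rho^\ell$. Theorem 1 with these targets gives

$$\rho^\ell-f^\ell(x)\ge\Big[\big(\tfrac2\pi-\epsilon\big)(1-a^\ell-\epsilon)+a^\ell\Big]\rho^\ell\ge\big(\tfrac2\pi-\epsilon\big)(1-\epsilon)\rho^\ell.$$

This is at least $\alpha\rho^\ell$ for small $\epsilon$. ∎

The conclusion can be checked for any trial value $v$. So bisection on $v$, with repeated trials, removes the need to know $v_{\rm QP}$. After $j$ steps the additional error in $f^0$ is at most $2^{-j}\Delta^0$. The same remark applies to Theorem 4.

## 4 Simultaneous Bounds: Ellipsoid Constraints Case

A smaller $\theta$ makes the remainder $r$ much smaller, and we can use this to satisfy ellipsoid constraints exactly. We add the following assumption, in which $W\ge1$ and $0\le\gamma<1$.

**Assumption 2** *The objective is $f^0(x)=-x^TQx$ with $Q\succeq0$. Each constraint $\ell\notin\mathcal K$ has the form $f^\ell(x)=\|F^\ell x+a^\ell\|^2-1$, with $\|a^\ell\|\le\gamma$ and $\max_{X\in\mathcal X}\langle A^\ell,X\rangle\le W$.*

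Define

$$\alpha(W,\gamma):=\sup\Big\{\theta^2:\ 0<\theta<\bar\theta,\ \ \big(\theta+(1-\theta)\gamma\big)^2+W\beta(\theta)\le1\Big\}.\tag{14}$$

**Theorem 3** *Let Assumptions 1 and 2 hold, with $W$, $\gamma$, and $\epsilon>0$ fixed. In time $p^{O(p)}\,\mathrm{poly}$ we find, with probability at least $1/2$, a feasible solution $x$ of (1) with $f^0(x)\le(\alpha(W,\gamma)-\epsilon)\,v_{\rm QP}$.*

**Proof.** Assume $Q\ne0$ and scale so that $\max_{X\in\mathcal X}\langle Q,X\rangle=1$. The set $(1-\gamma)W^{-1/2}S$ is feasible. By the Nesterov–Ye bound, or by Lemma 3, this gives

$$\tfrac2\pi(1-\gamma)^2/W\le-v_{\rm QP}\le1.$$

So an additive error $O(\epsilon)$ suffices. By trying multiples of $\epsilon$, we may assume that we have $t\ge0$ with $t\le-v_{\rm QP}\le t+\epsilon$.

Let $H$ be the sum of the diagonal matrices given by (7) for $Q$ and for the ellipsoid matrices $A^\ell$. Apply Lemma 1 with $T=pW$ and $\eta=\kappa/\ln p$ to the feasible set of the SDP relaxation, intersected with $\{\langle Q,X\rangle\ge t\}$. It succeeds with probability $p^{-O(p)}$.

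Apply Lemma 3 with a $\theta$ that is admissible in (14) and nearly optimal. Then $\tilde x\in S$ and $\mathrm E\|\tilde x\|_Q^2\ge\theta^2t$. Since $\mathrm Err^T\in\beta\mathcal X$ and $\mathrm E\|F^\ell\xi+a^\ell\|^2\le1$,

$$\begin{aligned}\mathrm E\|F^\ell\tilde x+a^\ell\|^2&=\mathrm E\|\theta(F^\ell\xi+a^\ell)+(1-\theta)a^\ell\|^2+\mathrm E\|F^\ell r\|^2\\&\le\big(\theta+(1-\theta)\gamma\big)^2+W\beta\ \le\ 1.\end{aligned}$$

The vectors $Q^{1/2}\tilde x$ and $F^\ell\tilde x+a^\ell$ are $\Lambda\sqrt\eta$-Lipschitz in $g$. By (5), with probability at least $0.9$, we have $\|\tilde x\|_Q\ge\theta\sqrt t-\epsilon$ and $\|F^\ell\tilde x+a^\ell\|\le1+\epsilon$ for all $\ell$.

Put $x:=\lambda\tilde x\in S$ with $\lambda:=(1-\gamma)/(1-\gamma+\epsilon)$. Then $\|F^\ell x+a^\ell\|\le\lambda(1+\epsilon)+(1-\lambda)\gamma=1$, and $f^0(x)\le\theta^2v_{\rm QP}+O(\epsilon)$. We repeat the trial and keep the best feasible point. ∎

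Since $\theta^2+\beta<1$, we have $\alpha(1,0)=2/\pi$. Also $\theta/\tau\to1$ as $\tau\to0$, and

$$\beta\le\mathrm E(\operatorname{cl}(\tau g)-\tau g)^2\le4\tau^2e^{-1/(2\tau^2)}.$$

Taking $\tau^{-2}=2\ln(W/(1-\gamma))$ gives

$$\alpha(W,\gamma)\ge\frac{1-o(1)}{2\ln(W/(1-\gamma))}\qquad\text{as }\frac W{1-\gamma}\to\infty.$$

The logarithmic bound of Nemirovski, Roos, and Terlaky [18] counts the $n$ constraints of a box among the ellipsoids. The ratio above does not depend on $n$ or $m$.

## 5 Simultaneous Bounds: General Case

We now drop Assumptions 1 and 2. The mean can no longer be scaled, so we use the threshold rounding of Raghavendra and Tan [21], which preserves it. For $t\in[-\infty,\infty]$, put $M(t):=\mathrm E\operatorname{sign}(g+t)$ and $\sigma(t):=\sqrt{1-M(t)^2}$. We have $\mathrm E[g\operatorname{sign}(g+t)]=M'(t)=\bar\theta e^{-t^2/2}$.

**Lemma 6** *For all $t$, $\ 0\le\sigma(t)-\frac2\pi e^{-t^2/2}\le1-\frac2\pi$.*

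**Proof.** The middle expression is even, equals $1-2/\pi$ at 0, and vanishes at infinity. Its derivative is $\bar\theta e^{-t^2/2}(\bar\theta t-M/\sigma)$. So it suffices to show that

$$M(t)-\frac{\bar\theta t}{\sqrt{1+\bar\theta^2t^2}}\ge0\qquad\text{for }t\ge0.$$

This difference vanishes at 0 and at infinity. Its derivative has the sign of $3\ln(1+\bar\theta^2t^2)-t^2$. That is a concave function of $t^2$ which vanishes at 0 with slope $6/\pi-1>0$. Hence the difference first increases and then decreases. ∎

**Theorem 4** *Let (1) be feasible, with $S$ bounded, and fix $\epsilon>0$. Given $v\ge v_{\rm QP}$, in time $p^{O(p)}\,\mathrm{poly}$ we find, with probability at least $1/2$, an $x\in S$ with*

$$f^0(x)\le v+\big(1-\tfrac2\pi+\epsilon\big)\Delta^0,\qquad f^\ell(x)\le\big(1-\tfrac2\pi+\epsilon\big)\Delta^\ell\quad(\ell\notin\mathcal K,\ \ell\ne0).$$

**Proof.** Assume $\epsilon<1$, and treat $f^0-v$ as a constraint. A function with $\Delta^\ell=0$ is constant on $S$ and can be discarded, so scale to $\Delta^\ell=1$.

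Because $\mathcal Y$ is nonempty and compact, there is no duality gap in optimizing $\langle B^\ell,Y\rangle$ over it. Nearly optimal dual solutions give diagonal matrices $D_-^\ell\preceq B^\ell\preceq D_+^\ell$ such that $D^\ell:=D^\ell_+-D^\ell_-$ satisfies $\langle D^\ell,Y\rangle\le1+\epsilon$ on $\mathcal Y$. Put $Q^\ell:=D_+^\ell-B^\ell$, so that $0\preceq Q^\ell\preceq D^\ell$.

Let $H$ be the leading $n\times n$ block of $\sum_\ell D^\ell$. Apply Lemma 1 with $T=2p$ and $\eta=\kappa/\ln p$. With probability $p^{-O(p)}$ we obtain $Y\in\mathcal Y$ satisfying (3) and $\langle B^\ell,Y\rangle\le0$ for all $\ell$.

Append a last coordinate 1 to $\mu$ and $\xi$, and write

$$\xi_i=\sqrt{Y_{ii}}\,\big(M(t_i)+\sigma(t_i)g_i\big),\qquad\tilde x_i:=\sqrt{Y_{ii}}\operatorname{sign}(g_i+t_i).$$

Here $g_i$ is the standardized version of $\xi_i$. For a deterministic coordinate we take $t_i=\pm\infty$ and $g_i=0$. Then $\tilde x=\mu+\lambda+r$, where $\lambda_i:=\sqrt{Y_{ii}}\,\bar\theta e^{-t_i^2/2}g_i$ and $r$ is orthogonal to the constants and to all $g_j$. By Lemma 6,

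$$\xi-\mu=\tfrac2\pi\,(\lambda/\bar\theta)+\big(1-\tfrac2\pi\big)\nu,\qquad\text{with }\mathrm E\nu_i^2\le Y_{ii}.$$

Raising the diagonal of $\mathrm E\nu\nu^T$ to that of $Y$ gives an element of $\mathcal Y$. So $\mathrm E\|\nu\|_{Q^\ell}^2\le1+\epsilon$. Convexity of $\|\cdot\|_{Q^\ell}^2$ now yields

$$\begin{aligned}\langle Q^\ell,Y\rangle&\le\|\mu\|_{Q^\ell}^2+\mathrm E\|\lambda\|_{Q^\ell}^2+\big(1-\tfrac2\pi\big)(1+\epsilon)\\&\le\mathrm E\|\tilde x\|_{Q^\ell}^2+1-\tfrac2\pi+\epsilon.\end{aligned}\tag{15}$$

To obtain concentration we smooth the signs. If $\sigma(t_i)\ge\epsilon$, put $x_i:=\tilde x_i$ and $\psi_i:=\sqrt{Y_{ii}}\operatorname{cl}((g_i+t_i)/\epsilon^2)$. Otherwise put $x_i:=\psi_i:=\sqrt{Y_{ii}}\operatorname{sign}t_i$. Both $\psi_i$ and $e_i:=|x_i-\psi_i|=\sqrt{Y_{ii}}-|\psi_i|$ are $\epsilon^{-3}$-Lipschitz functions of $\xi_i$. Moreover,

$$\mathrm Ee_i^2\le\epsilon^2Y_{ii},\qquad\mathrm E(\tilde x_i-\psi_i)^2\le2\epsilon^2Y_{ii}.$$

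In the first case this follows from $\operatorname{Prob}[|g_i+t_i|<\epsilon^2]\le\epsilon^2$, and in the second from $1-|M|\le\sigma^2$.

Apply (5) to $(Q^\ell)^{1/2}\psi$ and $(D^\ell)^{1/2}e$. With probability at least $0.9$, for all $\ell$,

$$\|x\|_{Q^\ell}\ge\|\psi\|_{Q^\ell}-\|e\|_{D^\ell}\ge\big(\mathrm E\|\tilde x\|_{Q^\ell}^2\big)^{1/2}-6\epsilon.$$

Since $\mathrm E\|\tilde x\|_{Q^\ell}^2\le2$, this gives $\|x\|_{Q^\ell}^2\ge\mathrm E\|\tilde x\|_{Q^\ell}^2-17\epsilon$.

We have $x_i^2=Y_{ii}$ for all $i$ and $x_{n+1}=1$. So the first $n$ coordinates of $x$ form a point of $S$. By (15), the value of $f^\ell$ there is

$$x^TB^\ell x=\langle B^\ell,Y\rangle+\langle Q^\ell,Y\rangle-\|x\|_{Q^\ell}^2\le1-\tfrac2\pi+18\epsilon.$$

Rescaling $\epsilon$ and repeating the trial completes the proof. ∎

## 6 Limits of Simultaneous Approximation

The following lemma is implicit in Guruswami et al. [13] and in [8, Section 3]. We repeat their argument because we need a different formulation.

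**Lemma 7** *For every $\delta\in(0,1)$ there is an $R$ such that, given a finite set $\mathcal U$ and a rational subspace $\mathcal H\subset(\Re^R)^{\mathcal U}$, it is NP-hard to distinguish the following cases.*

*(Yes) Some $a\in\mathcal H$ has every block $a_u$ equal to a coordinate vector.*

*(No) For each $a\in\mathcal H$, at most $\delta|\mathcal U|$ blocks satisfy both $\|a_u\|_\infty>\delta$ and $\|a_u\|\le1/\delta$.*

**Proof.** An instance of smooth label cover is a regular graph on $\mathcal U$, with a map $\pi_{eu}$ on the labels $\{1,\dots,R\}$ for each edge $e$ and endpoint $u$. A labeling satisfies an edge if the labels of its endpoints have equal images. By [8, Theorem 2.1], for all $\zeta,\zeta'>0$ there are $R$ and $t$, with $t$ depending only on $\zeta$, such that it is NP-hard to distinguish satisfiable instances from those in which less than a fraction $\zeta$ of the edges can be satisfied. The instances have three properties:

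- Each map is at most $t$-to-one.
- Two distinct labels collide on at most a fraction $\zeta'$ of the edges at any vertex.
- Any fraction $\delta$ of the vertices spans at least a fraction $\delta^2/2$ of the edges.

Define $\mathcal H$ by the equations

$$\sum_{i:\pi_{eu}(i)=j}a_u(i)=\sum_{i:\pi_{eu'}(i)=j}a_{u'}(i)\qquad\text{for all edges }e=\{u,u'\}\text{ and all }j.$$

A satisfying labeling gives (Yes). Suppose (No) fails for some $a$, and let $\mathcal U_0$ be the set of blocks that satisfy both inequalities. Call a label $i$ heavy at $u\in\mathcal U_0$ if $|a_u(i)|\ge\delta/(4t)$. There are at most $16t^2/\delta^4$ such labels. If $\zeta'$ is small in terms of $t$ and $\delta$, at least a fraction $\delta^2/4$ of the edges lie within $\mathcal U_0$ and have both maps injective on heavy labels.

On such an edge, the sum containing the largest entry of $a_u$ has modulus at least $3\delta/4$. The matching sum for $a_{u'}$ therefore contains an entry of modulus at least $\delta/2$. Label each $u\in\mathcal U_0$ at random among its at most $4/\delta^4$ entries of modulus at least $\delta/2$. This satisfies an expected fraction at least $\delta^{10}/64$ of the edges. We take $\zeta$ to be this number. ∎

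We turn Lemma 7 into an estimate on the box. Let $\chi$ be a fixed two-valued function of mean 0 and variance 1 on a finite set $\Omega$ with the uniform measure. Index the coordinates of $\Re^n$ by $(u,z)\in\mathcal U\times\Omega^R$. Write $\operatorname{av}x$ for the average of the coordinates, and $|x|^2:=\|x\|^2/n$. Let $P$ be the orthogonal projection onto the vectors

$$y(u,z)=\sum_ia_u(i)\chi(z_i),\qquad a\in\mathcal H.$$

It is rational and computable in polynomial time. We claim that in the (No) case, for fixed $\tau>0$,

$$\tau|Px|\le\tfrac12|x|^2+\mathrm E\omega(\tau g)+o(1)\quad\text{for }x\in[-1,1]^n,\tag{16}$$

$$\tau|Px|\le\tfrac12|x|^2+\tfrac12\mathrm E\omega(\tau g)+o(1)\quad\text{for }x\in[0,1]^n,\tag{17}$$

where $o(1)\to0$ uniformly as $\delta\to0$.

To see this, assume $Px\ne0$ and put $y:=Px/|Px|$. The average of $\|a_u\|^2$ for this $y$ is 1. Let $\psi(z):=\omega(\tau z)$ for (16), and $\psi(z):=\omega(\tau\max\{z,0\})$ for (17). The definition of $\omega$, applied in each coordinate, gives

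$$\tau|Px|=\operatorname{av}(\tau xy)\le\tfrac12|x|^2+\operatorname{av}\psi(y).$$

The blocks with $\|a_u\|_\infty>\delta$ form a fraction at most $\delta+\delta^2$. By the Cauchy–Schwarz inequality they contribute at most $\tau\sqrt{2\delta}$ to $\operatorname{av}\psi(y)$. For every other nonzero block, the mean central limit theorem [12] bounds the Wasserstein distance between $y(u,\cdot)$ and $\|a_u\|g$ by $\mathrm E|\chi|^3\sum_i|a_u(i)|^3/\|a_u\|^2=O(\delta)$. Finally, $\psi$ is $\tau$-Lipschitz, and $s\mapsto\mathrm E\psi(\sqrt sg)$ is nonnegative and concave. Jensen's inequality gives $\operatorname{av}\psi(y)\le\mathrm E\psi(g)+o(1)$, which proves the claim.

**Theorem 5** *Let $S=[-1,1]^n$.*

*(a) Fix a rational $W\ge1$ and $\epsilon>0$. Under Assumption 2, with one ellipsoid and $\gamma=0$, it is NP-hard to distinguish $v_{\rm QP}=-1$ from $v_{\rm QP}\ge-\alpha(W,0)-\epsilon$.*

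*(b) For every $\alpha\in(1/2,1]$ there is a constant $p$ for which the following is NP-hard. Given $p$ functions $\|F^\ell x+a^\ell\|^2$ with targets $t^\ell$, distinguish the case where some $x\in\{-1,1\}^n$ attains all targets from the case where no $x\in S$ attains a fraction $\alpha$ of all targets.*

*(c) Under the randomized exponential time hypothesis, no algorithm achieves a constant ratio $\alpha>0$ in the setting of Theorem 1, with $V=\Re^n$, in time $2^{o(p)}\,\mathrm{poly}$.*

**Proof.** (a) Let $\chi$ be a uniform sign. Take $f^0(x)=-|Px|^2$ and the constraint

$$|Px|^2+W|x-Px|^2\le1.$$

Assumption 2 holds because the left side is at most $W|x|^2$. In the (Yes) case some $x\in\{-1,1\}^n$ has $Px=x$, so $v_{\rm QP}=-1$.

Consider the (No) case. If $\alpha(W,0)=2/\pi$, use (16) with $\mathrm E\omega(\tau g)\le\bar\theta\tau$ and $\tau$ large. Otherwise fix $\theta<\bar\theta$ with $\theta^2$ slightly above $\alpha(W,0)$, so that $\theta^2+W\beta>1$. Suppose a feasible point has $|Px|\ge\theta$, and scale it down so that $|Px|=\theta$. By (16) and (6), $|x|^2\ge\theta^2+\beta-o(1)$. So $|x-Px|^2\ge\beta-o(1)$, which violates the constraint when $\delta$ is small.

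(b) Let $\lambda:=1/|\Omega|$ be small, and let $\chi$ be the standardized indicator of one point of $\Omega$. Put $w:=(\mathbf 1+x)/2\in[0,1]^n$. Impose the targets

$$|Pw|^2\ge\lambda(1-\lambda),\qquad(\operatorname{av}w-s)^2\ge(\lambda-s)^2,$$

where $s$ runs through a grid of mesh $\lambda^2/2$ in $[\lambda+\lambda^2,1]$. In the (Yes) case, let $y$ correspond to the coordinate vectors $a_u$. Then $w=\lambda\mathbf 1+\sqrt{\lambda(1-\lambda)}\,y$ lies in $\{0,1\}^n$ and attains every target.

Suppose that in the (No) case some point attains a fraction $\alpha$ of every target. Then $|w|^2\le\operatorname{av}w<\lambda+\lambda^2$, since otherwise the nearest grid point would give a fraction at most $1/4$. Apply (17) with $\omega(z)\le z^2/2$ and $\tau^2=2(\lambda+\lambda^2)$. This gives $|Pw|^2\le\frac12\lambda(1+\lambda)+o(1)$. That is below $\alpha\lambda(1-\lambda)$ if first $\lambda$ and then $\delta$ are chosen small enough.

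(c) We may assume that $\alpha\le1$ and that $\sqrt\alpha$ is rational. Put $\kappa:=\sqrt\alpha/2$. Let $\Gamma$ consist of the $s$ with $|s|\le1/\sqrt\alpha$ whose distance from $\{-1,1\}$ is at least $\kappa$. Fix a finite set $\Gamma_0\subset\Gamma$ of rationals such that each point of $\Gamma$ has distance less than $\sqrt\alpha\,\kappa$ from $\Gamma_0$.

Given a 3-SAT formula, represent its literals by $\pm x_i$, add a variable $x_0$, and impose the targets

$$x_0^2\ge1,\qquad(x_i-sx_0)^2\ge\kappa^2\quad(i\ge1,\ s\in\Gamma_0),\qquad(l_1+l_2+l_3+3x_0)^2\ge4,$$

the last for each clause with literals $l_1,l_2,l_3$. A satisfying assignment, with $x_0=1$, attains them all.

Conversely, let $x\in S$ attain a fraction $\alpha$ of each target. Dividing $x$ by $x_0$ decreases no form, so we may assume $x_0=1$ and $|x_i|\le1/\sqrt\alpha$. The second family of targets gives $x_i\notin\Gamma$, so $x_i$ is within $\kappa$ of its sign. A clause falsified by the signs would have $|l_1+l_2+l_3+3|<3\kappa<2\sqrt\alpha$, which is impossible.

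The number of forms is linear in the number of variables and clauses. By the sparsification lemma [14], the hypothesis excludes an algorithm that is subexponential in this number. ∎

For $W=1$ the ellipsoid in (a) is redundant, and we recover the $2/\pi$ hardness theorem of [8]. Those instances have $\rho^0=0$ and $\Delta^0\le1$. So the constants in Theorems 1, 2, and 4 cannot be improved unless NP = RP. Part (a) gives the same conclusion for Theorem 3 when $\gamma=0$.

In (b), the function $f^\ell:=t^\ell-\|F^\ell x+a^\ell\|^2$ has $\rho^\ell\le t^\ell$. Hence, unless NP = RP, Theorem 2 fails for every $\alpha>1/2$ once linear terms are allowed, although the bounds (2) remain true in expectation. Homogenizing with a variable subject to $x_{n+1}^2=1$ shows that convexity of the diagonal constraints is needed as well.

We do not know whether the running time in Theorem 1 can be reduced to $2^{O(p)}\,\mathrm{poly}$, or what the exact threshold in Theorem 3 is for $\gamma>0$.
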